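# The computational cost of simultaneous wavelet series estimation in additive regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitting all the components of an additive model at once by wavelet least squares is statistically attractive, but it is regarded as expensive unless the design is a lattice. We ask how expensive it has to be. The number of covariates is fixed, arithmetic is exact, and costs are given up to logarithmic factors, which include the logarithm of a condition number. For $n$ independent design points with bivariate densities bounded by $B$, we give an algorithm of cost $Bn^{1+o(1)}$ at any resolution for which the leverages within the univariate bins tend to zero. Nothing is assumed about the support of the design. With three or more covariates, the exponent of $B$ cannot be lowered unless general sparse linear systems can be solved in subquadratic time. Under the same proviso we classify unrestricted designs, for Haar or continuous compactly supported scaling functions. Two Haar components form the only multivariate case with a subquadratic algorithm. In every other case it is hard even to improve on approximating the fitted vector by half of the data.

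Keywords: ADDITIVE MODEL; WAVELET SERIES; CONCURVITY; CONJUGATE GRADIENTS; SPARSE LINEAR SYSTEMS

## 1 Introduction

An additive model replaces a regression surface by a sum of univariate curves, and can then be estimated as precisely as a single curve (Stone, 1985). It is less clear whether it can be computed as cheaply. Amato and Antoniadis (2001) proposed two wavelet methods. The first is least squares on a sum of scaling spaces. Its risk is bounded by a multiple of the sum of the univariate risks, but they considered it too costly for large samples. The second, direct separation, takes $O(n)$ operations. It relies on a lattice, however, and loses efficiency in their experiments with scattered data. This raises the question whether the cost of the first method is intrinsic.

Fast algorithms are known for well connected designs. Lippert, Potts and Ullrich (2021) treat wavelet least squares for uniform samples. Ghosh, Hastie and Owen (2022) and Pandolfi, Papaspiliopoulos and Zanella (2024) analyse backfitting and conjugate gradients for crossed random effects under random sampling of the cells. The obstacle in general is concurvity (Buja, Hastie and Tibshirani, 1989), that is, near cancellation between functions of different covariates.

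For two Haar components this obstacle can be overcome, because the normal equations are diagonally dominant and the solver of Spielman and Teng (2014) applies; see Correia (2016). For other models with $K$ coefficients per component, row sampling (Cohen et al., 2015) and conjugate gradients give a cost of about $n+K^2$. This is the best general bound we know in exact arithmetic, and it is nearly quadratic at fine resolutions.

In the opposite direction, Kyng and Zhang (2017) showed that several classes of structured linear systems are as hard as general ones, and De Loera and Onn (2006) encoded arbitrary linear programs in three-way tables. Bafna and Vyas (2021) proved that crude solutions of general systems are as hard to find as accurate ones. These results concern solution vectors for worst-case inputs. They do not cover fitted values or random designs.

The present paper shows that a bound $B$ on the bivariate design densities reduces the cost to $Bn^{1+o(1)}$, provided that the univariate bins are adequately filled. The condition number enters only through its logarithm. We then show by reductions that the factor $B$ is needed for three or more covariates, and that unrestricted designs are hard except for two Haar components. Thus the passage from random to fixed designs, which is harmless for the risk, is not harmless for the cost. The lower bounds are conditional on the hardness of sparse linear systems, and no claim is made about rounding errors.

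Section 2 describes the algorithm and bounds its cost. Section 3 gives the lower bounds and Section 4 two examples. Assumptions and proofs are collected in the Appendix.

## 2 Simultaneous estimation in almost linear time

We observe
$$Y_t=\sum_{i=1}^p m^i(X_t^i)+U_t,\qquad \mathbf X_t\in[0,1]^p,\quad t=1,\dots,n,$$
with $p\ge2$ fixed. Let $V_J^i$ be the scaling space of level $J$ for the $i$th covariate, and let $K=2^J\le n$. Choose levels $J_i\le J$. Let $Z_i$ be the matrix of the scaling functions of level $J_i$ evaluated at the design, and put $Z=[Z_1,\dots,Z_p]$. The simultaneous series estimator is $P_Z\mathbf Y$, where $P_Z$ is the orthogonal projector onto the column space $\operatorname{col}Z$.

Norms are Euclidean or spectral unless indicated. The letter $C$ denotes constants that depend only on $p$, the wavelets and other parameters declared fixed.

**Definition 1**
*An $\varepsilon$-fit is a vector $\hat{\mathbf m}$ with $\|\hat{\mathbf m}-P_Z\mathbf Y\|\le\varepsilon\|\mathbf Y\|$.*

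We measure the strength of the concurvity and its dimension separately.

**Definition 2**
*The condition number $\kappa$ is the smallest constant such that every $v\in\operatorname{col}Z$ can be written as $\sum v_i$, with $v_i\in\operatorname{col}Z_i$ and $\sum\|v_i\|^2\le\kappa\|v\|^2$.*

*The concurvity rank $r$ is the largest dimension of a subspace of $\prod_i\operatorname{col}Z_i$ whose nonzero elements satisfy $\|\sum v_i\|^2<\frac14\sum\|v_i\|^2$.*

Conjugate gradients need about $r$ iterations (Axelsson and Lindskog, 1986), and each one passes through all the data. We run them instead on about $K$ sampled rows. The sampling scheme is that of Spielman and Srivastava (2011), with the decreasing ridge parameter of Kapralov et al. (2017). Agarwal et al. (2020) combine sampling with an iterative solver in a similar way.

Let $0<\varepsilon<1$, let $\bar\kappa\ge\max(\kappa,1)$ be given, and put $\ell=\log(n\bar\kappa/\varepsilon)$.

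**Algorithm 1**

Step 1. Delete redundant columns within each $Z_i$. Let $R$ be block diagonal, with the Cholesky factors of the $Z_i^TZ_i$ as blocks. Set $\mu=p$ and $\tilde Z=0$. Without forming these matrices, write
$$Q=ZR^{-1},\qquad H_\mu=Q^TQ+\mu I,\qquad \tilde H=R^{-T}\tilde Z^T\tilde ZR^{-1}+\mu I.$$

Step 2. Draw $C\ell$ vectors $g\sim N(0,\tilde H)$ and solve $\tilde Hu=g$ for each of them. Let $\hat\tau_t$ be the average of the values $(Qu)_t^2$.

Step 3. Halve $\mu$. Form a new $\tilde Z$ by keeping each row $t$ of $Z$ independently with probability $\pi_t=\min\{1,C\ell(\hat\tau_t+1/n)\}$ and dividing it by $\sqrt{\pi_t}$. If $\mu>\varepsilon/(2\bar\kappa)$, return to Step 2.

Step 4. Starting from $x=0$, repeat $C\ell$ times
$$x\leftarrow x+\tfrac34\tilde H^{-1}(Q^T\mathbf Y-H_\mu x).$$
Return $\hat\theta=R^{-1}x$.

All systems with matrix $\tilde H$ are solved by conjugate gradients, stopped at relative residual $e^{-C\ell}$. The value of $r$ need not be known.

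**Theorem 1**
*Assume A.1–A.2 of the Appendix. For every design of at most $n$ points, with probability at least $1-n^{-2}$, Algorithm 1 uses $O((n+Kr)\ell^4)$ operations and $Z\hat\theta$ is an $\varepsilon$-fit.*

Since $r\le pK$, this contains the bound $n+K^2$. The main point of this section is that, for a random design, there is a second bound on $r$ which *decreases* with $K$.

Divide each axis into $K$ equal intervals, called bins. At most $L$ scaling functions of level $J$ meet a bin, where $L$ is a constant.

**Definition 3**
*Given $d>1$, a bin is thin if one of its observations has leverage above $1/d$ in the regression, using that bin's observations alone, on the level $J$ scaling functions of its axis. The number of thin bins is denoted by $K_0$.*

For the Haar system, a bin is thin when it is nonempty and holds fewer than $d$ observations. In every case thinness can be checked from the data, one covariate at a time.

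**Theorem 2**
*Assume A.1–A.3, let $16\le d\le n$, and let $n$ be large. With probability at least $1-n^{-2}$, the sample and all its subsamples satisfy*
$$r\le LK_0+\frac{B\,n^{1+C/\log d}}{K}\tag{1}$$
*for all $J_1,\dots,J_p\le J$. Here $r$ and $K_0$ are computed from the subsample. The cost in Theorem 1 is then*
$$O\big((KK_0+B\,n^{1+C/\log d})\,\ell^4\big).\tag{2}$$

Suppose that $\bar\kappa$ and $1/\varepsilon$ are polynomial in $n$, and that no bin is thin for some $d\to\infty$. Then (2) is $Bn^{1+o(1)}$, however slowly $d$ grows.

**Remark 1**
Because (1) holds for all subsamples, thin bins may be removed after looking at the data. For the Haar system, discard the observations in a thin bin, and repeat until no thin bin is left. Each bin is emptied at most once, so fewer than $pKd$ observations are lost. If $K=o(n)$, we can let $d$ grow slowly enough to lose only $o(n)$ of them. The fit to the remaining ones obeys (2) with $K_0=0$.

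**Remark 2**
The residual sum of squares of $Z\hat\theta$ exceeds the minimum by at most $\varepsilon^2\|\mathbf Y\|^2$. There are $O(\log^pn)$ vectors of levels. If $\bar\kappa$ is valid for all of them, the whole GCV search of Amato and Antoniadis (2001) up to level $J$ costs only a further polylogarithmic factor, at this accuracy.

## 3 Lower bounds on the cost

Fix $c\ge1$. A *sparse system of size $s$* consists of a real vector $b$ and a nonsingular integer matrix $A$ with $s$ nonzero entries, where
$$|A_{jk}|\le s^c,\qquad \|A^{-1}\|\le s^c.$$
To solve it is to find $x$ with $\|x-A^{-1}b\|\le s^{-c}\|b\|$. Conjugate gradients do this in $O(s^2)$ operations, and we know of no smaller exponent valid for every $c$.

The reductions below are unconditional. They become lower bounds under the following unproved hypothesis.

**Hypothesis H.** *There is no $\delta>0$ such that, for every $c$, sparse systems can be solved with probability at least $2/3$ in $O(s^{2-\delta})$ operations.*

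In the consequences drawn from H, a fitting algorithm may fail with probability $1/n$. Its cost may contain any fixed power of $\log(n\kappa)$.

### 3.1 Deterministic design

The matrix $2P_Z-I$ is orthogonal, so $\mathbf Y/2$ is always a $\frac12$-fit. With one exception, this trivial answer is hard to improve.

**Theorem 3**
*Assume A.1–A.2 and fix $0<\varepsilon<1/2$.*

(a) *If $p=2$ and both systems are Haar, an $\varepsilon$-fit can be computed for every design in $n(\log n)^{O(1)}$ expected operations.*

(b) *In every other case, a sparse system of size $s$ can be solved with $O(\log s)$ $\varepsilon$-fits and $O(s\log^2s)$ further operations. The designs used have $n=O(s\log s)$ and $\kappa\le n^{O(1)}$, and each response is the indicator of one observation.*

*In case (b), Hypothesis H therefore excludes a cost $O(n^{2-\delta})$ for every $\delta>0$.*

Part (a) is the known result recalled in the Introduction. Part (b) includes bivariate models with continuous Daubechies scaling functions or coiflets. Through the Haar system with $p=3$, it also includes three-way fixed effects. It does not require the algorithm to return coefficients, or even a vector in $\operatorname{col}Z$.

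### 3.2 Random design

**Theorem 4**
*Assume A.1–A.2 and $p\ge3$. Fix $0<\varepsilon<1/2$ and $0<\alpha<1$, and let $n=\lceil(s\log^2s)^{2/(1+\alpha)}\rceil$. A sparse system of size $s$ can be solved, with probability tending to one, with $O(\log s)$ $\varepsilon$-fits and $O(n\log^2s)$ further operations.*

*Each fit uses a fresh i.i.d. sample of size $n$ satisfying A.3 with $B=n^\alpha$. With probability at least $1-n^{-2}$, this sample has $\kappa\le n^{O(1)}$ and no thin bin for $d=\log n$.*

Here $Bn$ equals $s^2$ up to logarithms. Under H, the factor $B$ in (2) therefore cannot be replaced by $B^{1-\delta}$, even along a single curve $B=n^\alpha$.

The hard instances have $K$ close to $\sqrt{Bn}$. We do not know whether (2) is optimal at much finer resolutions, or for $p=2$ with continuous scaling functions. Nor do we know whether the term $KK_0$ is needed.

### 3.3 Other linear smoothers

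One might give up the least squares fit and ask only for nearly the same risk. Write $\mathrm{MASE}(\hat{\mathbf m},\mathbf m)=n^{-1}\mathbb E\|\hat{\mathbf m}-\mathbf m\|^2$, and take the errors centred and uncorrelated, with unit variance.

**Theorem 5**
*Assume A.1–A.2, exclude the case of Theorem 3(a), and fix $a\ge1$ and $0\le\gamma\le1$. Suppose that for every design one can set up a matrix $S$, and then multiply any vector by $S$ or $S^T$, each in $O(n^a)$ operations. Suppose also that*
$$\mathrm{MASE}(S\mathbf Y,\mathbf m)\le\mathrm{MASE}(P_Z\mathbf Y,\mathbf m)+n^{-\gamma}\qquad\text{for all }\mathbf m\in\operatorname{col}Z.\tag{3}$$
*Then sparse systems can be solved in $s^{a+1-\gamma}(\log s)^{O(1)}$ operations. Under H, it follows that $a\ge1+\gamma$.*

Like the comparison in Theorem 1 of Amato and Antoniadis (2001), condition (3) puts no bound on the size of the components. Theorem 5 says nothing against penalized estimators that are only required to work for bounded components.

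## 4 Examples

Both examples use two Haar components.

**Example 1** *(Backfitting is slow.)* Let $K\asymp\sqrt n/\log n$. Take the uniform law on the union of $[1/2,1]^2$ and a staircase of $K-1$ cells of side $1/K$ along the diagonal of $[0,1/2]^2$. Then $B\le4$, and with high probability each cell of the staircase holds about $\log^2n$ points. Let $\mathbf Y$ be the indicator of the middle cell. It is additive on the support, so $P_Z\mathbf Y=\mathbf Y$.

One univariate projection spreads a vector by at most one cell in each direction. Until a fitted component reaches an end of the staircase, the alternating sum of the fitted values along it is zero, while that of $\mathbf Y$ is $\pm1$. Some cell then has error at least $1/K$. Backfitting from zero, with or without conjugate gradient acceleration, thus needs at least of order $\sqrt n/\log n$ sweeps to give a $(1/n)$-fit.

**Example 2** *(The bound (1) is sharp up to $n^{o(1)}$.)* Let $B\ge4$ and $\sqrt{Bn}\le K\le n/\log^3n$. Let $k\asymp Bn/(K\log^2n)$ be a power of two. Put density $B$ on $k$ diagonal squares of side $1/(2k)$ in $[0,1/2]^2$, and spread the remaining mass uniformly on $[1/2,1]^2$. With high probability every bin holds at least $\log n$ points. Each square gives an exact cancellation between the two components, so $r\ge k$.

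## Appendix

The results use the following assumptions.

**Assumption A.1** The spaces $V_J^i$ are nested in $J$. Each is spanned by $2^J$ bounded functions, the $k$th of which vanishes outside an interval of length $O(2^{-J})$ about $k2^{-J}$. Apart from a bounded number at each end, these functions are $2^{J/2}\phi^i(2^Jx-k)$. Here $\phi^i$ has compact support, satisfies $\sum_k\phi^i(x-k)=1$, and is either the Haar scaling function or continuous.

**Assumption A.2** Real arithmetic is exact. Arithmetic operations, square roots, comparisons, uniform or Gaussian draws, finding the bin of a point and evaluating a scaling function have unit cost.

**Assumption A.3** The points $\mathbf X_1,\dots,\mathbf X_n$ are independent. For all $t$ and $i\ne j$, the pair $(X_t^i,X_t^j)$ has a density bounded by $B$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Suppose that independent positive semidefinite matrices of order $q$ have norms at most $\zeta$, and that their sum $\Sigma$ has mean $I$. Then
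$$\mathbb P(\|\Sigma-I\|>\eta)\le2q\exp\{-\eta^2/(3\zeta)\},\qquad0<\eta<1.\tag{4}$$
Deterministic summands need not obey the norm bound, since they can be split into small pieces.

The first lemma is standard (Axelsson and Lindskog, 1986).

**Lemma 1**
*Let a positive definite matrix have its spectrum in $[e^{-C\ell},e^{C\ell}]$, with all but $r$ eigenvalues in a fixed interval $[c_1,c_2]\subset(0,\infty)$. For any fixed $C'$, conjugate gradients reach relative error and relative residual $e^{-C'\ell}$ in $O((r+1)\ell)$ iterations.*

*Proof.* After $j$ iterations, the relative error in the energy norm is at most the maximum of $|f|$ on the spectrum, for any polynomial $f$ of degree at most $j$ with $f(0)=1$. Take
$$f(x)=(1-x/c_2)^k\prod_\lambda(1-x/\lambda),$$
where the product runs over the exceptional eigenvalues. It vanishes at them, and it is at most $e^{O(r\ell)-kc_1/c_2}$ in modulus on $[c_1,c_2]$. Changing the norm costs a factor $e^{O(\ell)}$. ∎

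**Proof of Theorem 1**

Each $Z_i^TZ_i$ is banded. Cholesky elimination, with deletion of the columns whose pivot is zero, carries out Step 1 in $O(n)$ operations. Multiplication by $R^{-1}$ or $R^{-T}$ costs $O(K)$, and multiplication by $Q$ or $Q^T$ costs $O(n)$.

Each of the $p$ blocks of $Q$ has orthonormal columns. Hence $\|Q\|^2\le p$, the smallest positive eigenvalue of $Q^TQ$ is $1/\kappa$, and exactly $r$ of its eigenvalues are below $1/4$.

We show by induction that, with high probability, $\tilde Z$ has $O(K\ell)$ rows and
$$\tfrac12H_\mu\preceq\tilde H\preceq\tfrac32H_\mu.\tag{5}$$
This holds initially. Under (5), the spectrum of $\tilde H$ lies in $[\mu,3p]$, and at most $r$ eigenvalues are below $1/8$. By Lemma 1, one solve costs $O(K(r+1)\ell^2)$.

Let $q_t^T$ be row $t$ of $Q$, and put $\tau_t=q_t^TH_{\mu/2}^{-1}q_t$. Then $\sum\tau_t\le pK$. By (5),
$$\tau_t/3\le q_t^T\tilde H^{-1}q_t\le2\tau_t.$$
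The vector $g$ is generated as $R^{-T}\tilde Z^Tg_1+\sqrt\mu\,g_2$, with $g_1,g_2$ independent standard Gaussian vectors. With exact solves, $(Qu)_t$ is centred normal with variance $q_t^T\tilde H^{-1}q_t$. The chi-square tail bound then puts all the averages in $[\tau_t/6,4\tau_t]$.

With high probability $\|g\|\le e^{O(\ell)}$, so the inexact solves change each $(Qu)_t$ by at most $1/n$. Therefore
$$\tau_t\le12(\hat\tau_t+1/n),\qquad\sum_t\pi_t=O(K\ell).$$
Conjugate the new $\tilde H$ by $H_{\mu/2}^{-1/2}$. The result has mean $I$, and its random summands have norms at most $\tau_t/\pi_t\le12/(C\ell)$. Inequality (4) gives (5) at the next stage, and the scalar Chernoff bound controls the number of rows. There are $O(\ell)$ stages, so large constants make the total probability of failure at most $n^{-2}$.

In Step 4, the matrix $I-\frac34\tilde H^{-1}H_\mu$ is self-adjoint for the $H_\mu$ inner product, with spectrum in $[-1/2,1/2]$. Allowing for inexact solves, each iteration multiplies the $H_\mu$ distance to $x_\mu=H_\mu^{-1}Q^T\mathbf Y$ by at most $2/3$. The initial distance is at most $\|\mathbf Y\|$, so in the end $\|Q(x-x_\mu)\|\le\varepsilon\|\mathbf Y\|/2$. Moreover,
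$$\|QH_\mu^{-1}Q^T-P_Z\|\le\mu\kappa\le\varepsilon/2.$$
The algorithm uses $O(\ell^2)$ solves and $O(\ell^2)$ products with $Q$ or $Q^T$, which gives the stated cost. ∎

**Proof of Theorem 2**

We show that small sets of bins are sparsely linked to the other axes, and then count eigenvalues by a trace. Passing from small sets to eigenvalues in this way is an idea of Arora, Barak and Steurer (2015). Here it has to accommodate irregular weights that depend on the data.

Put
$$D=\lfloor\sqrt d\rfloor,\qquad k=\big\lfloor K^2n^{-5/D}/(Bn)\big\rfloor.$$
Note that $5/D\le C/\log d$, and that $n^{1/\log d}\ge e$ absorbs constants. If $k=0$, then (1) follows from $r\le pK$. We therefore assume $k\ge1$.

*Step 1: a sparsity event.* Let $\mathcal I$ and $\mathcal I'$ be sets of bins on two different axes, with $|\mathcal I|\le k$ and $|\mathcal I|+|\mathcal I'|=u$. The number of points in $\mathcal I\times\mathcal I'$ is a sum of independent indicators. Its mean is at most $Bnku/K^2\le un^{-5/D}$. It therefore exceeds $Du$ with probability at most
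$$(en^{-5/D}/D)^{Du}\le n^{-5u}.$$
There are at most $p^2(2n)^u$ such pairs. Hence, with probability at least $1-n^{-2}$,
$$\#\{\text{points in }\mathcal I\times\mathcal I'\}\le D(|\mathcal I|+|\mathcal I'|)\quad\text{whenever }|\mathcal I|\le k.\tag{6}$$
Subsamples inherit (6). Fix any subsample; the rest of the proof is deterministic.

*Step 2: reduction to a nonnegative matrix.* For a bin $a$ on axis $i$, let $\mathcal U_a$ consist of the vectors that agree with an element of $V_J^i$ on the observations in $a$ and vanish elsewhere. Let $h_a(t)$ be the diagonal of the projector onto $\mathcal U_a$. Then
$$\sum_th_a(t)\le L,\qquad |v(t)|\le\sqrt{h_a(t)}\,\|v\|\quad(v\in\mathcal U_a).$$
Cutting each $v_i$ into its pieces embeds $\prod_i\operatorname{col}Z_i$ isometrically in the external direct sum of the $\mathcal U_a$. The thin bins contribute at most $LK_0$ dimensions to this sum.

From now on $a,a'$ range over the other bins, for which $h_a(t)\le1/d$. On their direct sum, define a symmetric operator $T$ by
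$$\Big\|\sum_av_a\Big\|^2=\sum_a\|v_a\|^2+\langle v,Tv\rangle.$$
Then $r-LK_0$ is at most the number of eigenvalues of $T$ below $-3/4$.

Let $N_{aa}=0$ and, for $a\ne a'$,
$$N_{aa'}=\frac1{2pL}\sum_t\sqrt{h_a(t)h_{a'}(t)}.$$
The block $T_{aa'}$ has norm at most $2pLN_{aa'}$, and has at most $L$ rows and columns. Expanding the trace over closed walks gives, for each integer $q\ge1$,
$$r\le LK_0+(4/3)^{2q}\operatorname{tr}T^{2q}\le LK_0+L(3pL)^{2q}\operatorname{tr}N^{2q}.\tag{7}$$
Each observation lies in $p$ bins, so the Cauchy–Schwarz inequality gives $\|N\|\le1/2$.

*Step 3: sparse vectors are contracted.* Let $x$ be supported on a set $\mathcal I$ of at most $k$ bins of one axis, and let $y$ be supported on another axis. Every observation in $\mathcal I$ has a bin $a(t)$ on the first axis and a bin $a'(t)$ on the second. By (6) and Hall's marriage theorem, each such observation can be assigned to one of its two bins so that no bin receives more than $D$ observations.

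Over the observations assigned to the first axis,
$$\sum_t\sqrt{h_{a(t)}(t)h_{a'(t)}(t)}\,|x_{a(t)}y_{a'(t)}|\le\Big(\frac Dd\|x\|^2\Big)^{1/2}\big(L\|y\|^2\big)^{1/2}.$$
The same bound holds over the others, with the roles of the axes exchanged. Summing over pairs of axes, we obtain
$$\|Nx\|\le\rho\|x\|,\qquad\rho=d^{-1/4}\le\tfrac12,\tag{8}$$
for every $x$ with at most $k$ nonzero coordinates.

*Step 4: the trace.* The vector $w=\sum_{j\ge0}N^j\mathbf 1$ is positive and satisfies $Nw\le w$ coordinatewise. Let $N_a$ be $N$ with the rows and columns $a'$ such that $w_{a'}<w_a$ set to zero. Every closed walk can be rotated to start at a bin of smallest weight on it. Hence
$$\operatorname{tr}N^{2q}\le2q\sum_a\|N_a^qe_a\|^2.$$

Put $x_j=N_a^je_a\ge0$. Then $w^Tx_j\le w_a$, and $x_j$ is supported where $w\ge w_a$. So the coordinates of $x_j$ sum to at most one. After its $k$ largest coordinates are removed, the remainder has norm at most $k^{-1/2}$. By (8),
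$$\|x_{j+1}\|\le\rho\|x_j\|+\tfrac12k^{-1/2},\qquad\text{whence}\qquad\|x_q\|\le\rho^q+k^{-1/2}.$$

Take $q=\lceil2\log n/\log d\rceil$. Then $\rho^q\le n^{-1/2}\le k^{-1/2}$, and so $\operatorname{tr}N^{2q}\le8qpK/k$. We have $q\le3\log n/\log d$ and $K/k\le2Bn^{1+5/D}/K$. Substitution in (7) proves (1). Since $B\ge1$, (2) follows from Theorem 1. ∎

The lower bounds rest on the next lemma, which embeds the projector onto a kernel in the hat matrix of an additive model.

**Lemma 2**
*Exclude the case of Theorem 3(a) and fix $\eta>0$. Let $F$ be an integer matrix with $O(s)$ rows, columns and nonzero entries. Suppose that its entries are bounded by $s^{O(1)}$ and that $\operatorname{dist}(x,\ker F)\le s^{O(1)}\|Fx\|$ for all $x$.*

*In $O(s\log s)$ operations one can construct a design of $n_0=O(s\log s)$ points, with $J_i=J$, $K\le n_0$ and $\kappa\le s^{O(1)}$, having one marked observation for each column of $F$. If $\iota$ places a vector on the marked observations and puts zero elsewhere, then*
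$$\iota(\ker F)\subset\operatorname{col}Z,\qquad\|P_Z\iota-\iota P_{\ker F}\|\le\eta.\tag{9}$$

*Proof. Step 1: additions.* We write $Fx=0$ as a list of equations of the form $z=u+v$, using a variable $o$ whose value is zero. This use of binary expansions is as in De Loera and Onn (2006) and Kyng and Zhang (2017).

First double each input $x_j$ a total of $h$ times, obtaining $x'_j$. Write $F=F^+-F^-$, where both matrices are nonnegative. Compute $F^+x'$ and $F^-x'$ by further doublings and additions. Finally impose $(F^+x')_j=(F^-x')_j+o$ for every $j$. The exact solutions correspond to $x\in\ker F$.

Consider any assignment with $o=0$, and let $e$ be its vector of residuals. Summing a geometric series gives $\|x-2^{-h}x'\|\le\|e\|$. Also $\|Fx'\|\le s^{O(1)}\|e\|$, with an exponent that does not depend on $h$. A suitable $h=O(\log s)$ therefore gives
$$\operatorname{dist}(x,\ker F)\le2\|e\|.\tag{10}$$
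There are $O(s\log s)$ equations, and every variable is bounded by $s^{O(1)}(\|x\|+\|e\|)$.

*Step 2: design points.* Choose bins in $[1/8,3/8]$, called *sites*, spaced so that no scaling function meets two of them. A component can be prescribed independently on different sites, and it can equal any constant on each.

Give every variable $u$ one point in its own site on axis $p$. Write $w_u$ for the value of the last component there. For each equation $z=u+v$ we construct a bounded group of design points. It uses the sites of $z,u,v,o$ and some *private* sites, which are used nowhere else. It has two properties:

i) The quantity $w_z+w_o-w_u-w_v$ is a fixed linear combination of the values of the additive function on the group.

ii) If this quantity is zero, the private coefficients can be chosen so that all those values are zero.

Suppose first that $p\ge3$. Take points $\xi,\xi'$ in two private sites on axis 1, and $\omega,\omega'$ in two private sites on axis 2. Use one private point on each of the axes $3,\dots,p-1$, omitted from the notation. The group is
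$$(\xi,\omega,z),\quad(\xi',\omega',o),\quad(\xi,\omega',u),\quad(\xi',\omega,v).$$
The signs $+,+,-,-$ give i). Property ii) holds because a $2\times2$ table without interaction is additive.

Suppose next that $p=2$. We may assume that $\phi^1$ is continuous. The vector $(\phi^1(\xi-k))_k$, for $0<\xi<1$, is not constant, since otherwise continuity and compact support would force $\phi^1=0$. It therefore takes infinitely many values in a finite dimensional space. Its coordinates sum to one, so any two distinct values are linearly independent.

A minimal dependent set of values thus gives points $\xi_0,\dots,\xi_k$, with $k\ge2$, which can be copied into any site. The values of $g\in V_J^1$ at these points range exactly over a hyperplane
$$\sum_j\gamma_jg(\xi_j)=0,\qquad\text{with all }\gamma_j\ne0\text{ and }\sum_j\gamma_j=0.$$
Two of the coefficients have the same sign. After relabelling and scaling, $\gamma_0=\tau$ and $\gamma_1=1-\tau$ with $0<\tau<1$.

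Given variables $(u_1,u_2,u_3)$ and a private site on axis 1, pair $\xi_0$ with $u_1$, $\xi_1$ with $u_2$, and the other $\xi_j$ with $u_3$. These points have properties i) and ii) for the quantity $\tau w_{u_1}+(1-\tau)w_{u_2}-w_{u_3}$. Use this construction three times, for
$$(u^*,o,u),\qquad(o,v^*,v),\qquad(u^*,v^*,z),$$
where $u^*,v^*$ occupy private sites on axis 2. The first quantity plus the second minus the third is $w_z+w_o-w_u-w_v$, which gives i). The first two can always be made zero by choosing $w_{u^*}$ and $w_{v^*}$, which gives ii).

In either case, add two points for each input $x_j$. They share private coordinates on the first $p-1$ axes, and their last coordinates are those of $x_j$ and of $o$. Mark the first of the two. The difference between their values is $w_{x_j}-w_o$. A value of $K$ proportional to the number of points provides enough sites.

*Step 3: the projector.* Property ii) gives $\iota(\ker F)\subset\operatorname{col}Z$. Let $\mathbf v\in\operatorname{col}Z$, and let $\mathbf v'$ be its unmarked part. By i), the assignment $u\mapsto w_u-w_o$ has $\|e\|\le C\|\mathbf v'\|$. Its inputs satisfy $\|x-\iota^T\mathbf v\|\le\|\mathbf v'\|$. By (10),
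$$\operatorname{dist}(\iota^T\mathbf v,\ker F)\le C\|\mathbf v'\|.$$

Now repeat every unmarked point a large constant number of times. Then $n_0\ge K$, and the last distance is at most $\eta\|\mathbf v\|$. For $y\perp\ker F$ it follows that $|\langle\iota y,\mathbf v\rangle|\le\eta\|y\|\|\mathbf v\|$, that is, $\|P_Z\iota y\|\le\eta\|y\|$. This proves (9).

It remains to bound $\kappa$. Move a constant between two components so that $w_o=0$. By Step 1, the $w_u$ belonging to the variables of the equations are bounded by $s^{O(1)}\|\mathbf v\|$. Given these values, the private coefficients of each group solve a consistent linear system. Up to the normalization $\sqrt K$, its matrix is one of finitely many fixed matrices. These coefficients can therefore be chosen with a bound of the same form. ∎

**Proof of Theorem 3**

(a) With bin indicators as columns, $G=Z^TZ$ is symmetric, diagonally dominant and has $O(n)$ nonzero entries. For such a matrix and $y$ in its range, the solver of Spielman and Teng (2014) finds $\theta$ with $\|\theta-G^+y\|_G\le\varepsilon\|G^+y\|_G$ in expected time $n(\log n)^{O(1)}\log(1/\varepsilon)$. Take $y=Z^T\mathbf Y$.

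(b) Put $\eta=(1/2-\varepsilon)/8$. We maintain a vector $x$ and a number $\nu\ge\|A^{-1}b-x\|$, starting from $x=0$ and $\nu=s^c\|b\|$.

Let $u^*=(A^{-1}b-x)/\nu$ and $\Gamma=\lceil s^{c+1}/\eta\rceil$. Round $\Gamma(b-Ax)/\nu$ to an integer vector $\tilde b$; its entries are bounded by $s^{O(1)}$. The vector $u=A^{-1}\tilde b/\Gamma$ satisfies $\|u-u^*\|\le\eta$, and hence $\|u\|\le1+\eta$.

The kernel of $F=[\Gamma A,-\tilde b]$ is spanned by $(u,1)$. Since $\|y-tu\|\le\|A^{-1}\|\,\|F(y,t)\|$, Lemma 2 applies. Take $\mathbf Y=\iota(0,1)$, and note that
$$P_{\ker F}(0,1)=\frac{(u,1)}{1+\|u\|^2}.$$
By (9), the marked coordinates of an $\varepsilon$-fit give a vector $\hat u$ within $\varepsilon+\eta$ of $u/(1+\|u\|^2)$.

The function $t^3/(1+t^2)$ is increasing, equals $1/2$ at $t=1$, and has derivative less than 2. Therefore
$$\|u^*-\hat u\|\le\eta+\frac{\|u\|^3}{1+\|u\|^2}+\varepsilon+\eta\le\tfrac12+\varepsilon+4\eta=1-4\eta.$$
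Replace $x$ by $x+\nu\hat u$, and $\nu$ by $(1-4\eta)\nu$. After $O(\log s)$ rounds the system is solved. Apart from the fit, each round costs $O(s\log s)$. ∎

**Proof of Theorem 4**

Consider a design from Lemma 2, with matrix $Z^0$, $n_0$ rows and response $y$. We show how an $\varepsilon$-fit on a random design yields an $\varepsilon'$-fit on this one, for a fixed $\varepsilon'<1/2$. Theorem 3(b) then completes the proof.

*The law.* Since $p\ge3$, each site contains a single abscissa. Let $\Lambda=C_1\log n$, with $C_1$ large. For large $s$ we have $n_0\Lambda\le n/2$. Draw a label which equals each row index $t$ with probability $\Lambda/n$, and equals 0 otherwise. Given label $t\ge1$, draw $\mathbf X$ uniformly from the product of the sites of row $t$. Given label 0, draw it uniformly from $[5/8,7/8]^p$.

Of any two sites of a row, at least one is private, and a private site belongs to $O(1)$ rows. The bivariate densities are thus at most
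$$16+C\Lambda K^2/n\le n^\alpha.$$

*Comparison of norms.* Let $\mathcal F$ consist of the functions of the label and of $\mathbf X$ which, for each label, have the form $\sum_ig_i(X^i)$, with each $g_i$ agreeing on every bin with some element of $V_J^i$. Write $\|\cdot\|_{L^2}$ for the population norm and $\|\cdot\|_n$ for the normalized empirical norm.

On one bin, the $g_i$ range over a rescaled copy of a fixed finite dimensional space. Given the label, the coordinates of $\mathbf X$ are independent. Hence, almost everywhere, $g^2$ is at most $C$ times its conditional mean when the label is nonzero. When the label is zero, it is at most $CK$ times its conditional mean. Since $K\le n/\Lambda$,
$$\|g\|_\infty^2\le C(n/\Lambda)\|g\|_{L^2}^2,\qquad g\in\mathcal F.$$
Fix a small $\eta>0$, and apply (4) to an orthonormal basis of $\mathcal F$, whose dimension is $O(n)$. For $C_1$ large, with probability at least $1-n^{-2}$,
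$$|\langle f,g\rangle_n-\langle f,g\rangle_{L^2}|\le\eta\|f\|_{L^2}\|g\|_{L^2},\qquad f,g\in\mathcal F.\tag{11}$$
We work on this event.

*The fit.* For $v\in\mathbb R^{n_0}$, let $\bar v$ equal $v_t$ on label $t$ and zero on label 0. If $v\in\operatorname{col}Z^0$, then $\bar v$ agrees on the support with an element of $\mathcal V=\sum_iV_J^i$. Conversely, the conditional means of an element of $\mathcal V$ over the labels $t\ge1$ form a vector of $\operatorname{col}Z^0$. The population projection of $\bar y$ onto $\mathcal V$ is therefore $f=\overline{P_{Z^0}y}$.

Let $\hat f$ be the empirical projection of $\bar y$. Then
$$\|\hat f-f\|_n^2=\langle\bar y-f,\hat f-f\rangle_n,$$
and (11) gives $\|\hat f-f\|_n\le2\eta\|\bar y\|_{L^2}$. Also by (11), each nonzero label occurs at least $(1-\eta)\Lambda$ times. Averaging an $\varepsilon$-fit of $\bar y$ within labels thus approximates $P_{Z^0}y$ to within
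$$\frac{\varepsilon\sqrt{1+\eta}+2\eta}{\sqrt{1-\eta}}\,\|y\|.$$
The factor is below $1/2$ when $\eta$ is small.

*Thin bins.* A bin of positive probability has probability at least $\Lambda/n$, and the covariate is uniform within it. By (11), every univariate $g\in\mathcal F$ supported on that bin satisfies $\|g\|_\infty^2\le(C/\Lambda)\sum_tg(\mathbf X_t)^2$. All leverages within bins are therefore at most $C/\Lambda\le1/\log n$.

*The condition number.* Let $g=\sum g_i\in\mathcal V$. On each site, and on $[5/8,7/8]$, split $g_i$ into its mean and a centred part. Given the label, the centred parts are orthogonal to each other and to the constants. Their squared $L^2$ norms thus sum to at most $\|g\|_{L^2}^2$.

The means on the sites can be redistributed among the components using the bound on $\kappa$ in Lemma 2. The means on $[5/8,7/8]$ can all be given to one component. This yields a decomposition of $g$ with polynomially bounded $L^2$ norms, and (11) transfers the bound to the empirical norms. ∎

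**Proof of Theorem 5**

Put $\Delta=n^{1-\gamma}\ge1$. By (3), the bias is bounded on the linear space $\operatorname{col}Z$, so $SP_Z=P_Z$. Consequently $\|S\|_F^2=\operatorname{rank}Z+\|S-P_Z\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Condition (3) now reads
$$\|S-P_Z\|_F^2\le\Delta.$$

Apply Lemma 2 with $\eta=1/10$ and $F=[I,-\Gamma A]$, where $\Gamma=\lceil10s^c\rceil$. The kernel of $F$ is $\{(\Gamma Ay,y)\}$, so $\|P_{\ker F}(0,y)\|\le\|y\|/10$. By (9), the map $y\mapsto(I-P_Z)\iota(0,y)$ has its singular values in $[4/5,1]$.

Define $Wy=(I-S)\iota(0,y)$. At most $4\Delta$ singular values of $S-P_Z$ exceed $1/2$. Hence all but at most $8\Delta$ singular values of $W$ lie in $[3/10,3/2]$, and $\|W\|\le1+\sqrt\Delta$.

The solution $x=A^{-1}b$ satisfies $\iota(\Gamma b,x)\in\operatorname{col}Z$. Therefore
$$Wx=-(I-S)\iota(\Gamma b,0)=:b',$$
and $b'$ can be computed with one application of $S$. Put $\lambda=s^{-2c-1}$, so that $\lambda\|A\|^2\le1$. Then
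$$(W^TW+\lambda A^TA)\,x=W^Tb'+\lambda A^Tb.$$
The spectrum of this matrix lies in $[s^{-4c-1},Cn]$, and all but at most $8\Delta$ eigenvalues lie in $[9/100,13/4]$. By Lemma 1, $O(\Delta\log s)$ iterations of conjugate gradients solve the system. Each costs $O(n^a)$, and $n=O(s\log s)$. ∎
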